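# Anchored Asynchronous Pose Graph Optimization with Global Optimality and Last-Iterate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present Anchored ASAPP, an asynchronous algorithm for distributed pose graph optimization (PGO) that approaches the global optimum of the semidefinite relaxation at an explicit rate. Under bounded delay, the ASAPP algorithm of Tian, Koppel, Bedi and How guarantees that the best of $K$ iterates has expected squared gradient norm $O(1/K)$. We add one local term, a vanishing pull of each robot toward its own initial estimate. Under the same delay assumption, with high probability, the *last* iterate then has squared gradient norm $\tilde O(1/K^2)$ and cost within $\tilde O(1/K)$ of the *global* optimum. The result needs one condition on the initial point. This condition can be met on every instance at rank $(d+1)N$, for $N$ poses in dimension $d$, with constants polynomial in the problem data. An accurate initial guess allows a smaller rank. When the relaxation is exact and nondegenerate, rounding solves the original PGO problem with cost error $\tilde O(1/K^2)$.

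## I. Introduction

In multi-robot SLAM, pose graph optimization turns noisy relative measurements into trajectories expressed in a common frame. The problem is non-convex, and its data are spread over a network with unpredictable latency. Certifiable solvers handle non-convexity through a semidefinite program (SDP) [2]–[4], but they rely on global eigenvalue computations to detect and leave suboptimal critical points. Asynchronous solvers handle latency, but their guarantees are local.

The reference asynchronous result is due to Tian et al. [1]. For $n$ robots, delays of at most $B$ updates, and a robot-level graph of maximum degree $\Delta$, their Theorem 1 states that ASAPP satisfies

$$\min_{k<K}\mathbb E\|\operatorname{grad}f(x^k)\|^2\le\frac{2n(f(x^0)-f^\star)}{\gamma K},\tag{1}$$

with a stepsize $\gamma$ of order $1/(L(1+B\sqrt{\Delta/n}))$, where $L$ is a smoothness constant. This bound does not identify the good iterate, and it allows that iterate to lie near a poor critical point. Their paper asks when a first-order method can guarantee more.

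In this work, we give one answer. Each robot adds the term $\frac\mu2\|x_i-x_i^0\|^2$ to its private cost and decreases $\mu$ according to its own update counter. At a critical point of the anchored cost, the dual certificate $S$ satisfies $xS=\mu x^0$. If $x^0$ annihilates no vector that could lie in the kernel of $S$, then $S$ cannot be singular. It is positive definite at the start, so it stays positive definite as $\mu$ decreases. We show that this argument survives random updates and stale information.

**Contributions.** We strengthen (1) in three ways. The rate improves from $1/K$ to $\tilde O(1/K^2)$, it holds at the last iterate, and it comes with a $\tilde O(1/K)$ bound on the gap to the SDP optimum. Delays may be adversarial, and the cost needs no genericity or noise assumption. To our knowledge, this is the first explicit global optimality rate for an asynchronous PGO solver. The price is a condition on the initial point, which in the worst case we meet by raising the rank to $(d+1)N$. Without that condition, we still obtain a best-iterate bound of the form (1) at every rank.

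### Preliminaries on Riemannian Optimization

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. See [19] for background. On $\mathrm{St}(d,r)=\{Y\in\mathbb R^{r\times d}:Y^\top Y=I\}$, the tangent projection is $P_Y(V)=V-Y\operatorname{sym}(Y^\top V)$. Hence

$$\|P_Y(V)\|_2\le2\|V\|_2,\qquad\|P_Y(V)-P_{Y'}(V)\|\le2\|V\|_2\|Y-Y'\|.\tag{2}$$

We use the polar retraction $\operatorname{Retr}_Y(\eta)=(Y+\eta)(I+\eta^\top\eta)^{-1/2}$, which is the point of the manifold nearest to $Y+\eta$. For tangent $\eta$ it satisfies

$$\|\operatorname{Retr}_Y(\eta)-Y\|\le\|\eta\|,\qquad\operatorname{dist}(Y+\eta,\mathrm{St}(d,r))\le\tfrac12\|\eta\|_2\|\eta\|.\tag{3}$$

Indeed, if $s_j$ are the singular values of $\eta$, the squares of the two left sides are $2\sum_j(1-(1+s_j^2)^{-1/2})$ and $\sum_j(\sqrt{1+s_j^2}-1)^2$. On Euclidean factors, $P$ is the identity and the retraction is addition.

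## II. Related Work

### A. Distributed and Parallel PGO

SE-Sync [2] and Cartan-Sync [3] solve the SDP through rank-restricted factorizations. The distributed solver of [4] alternates synchronous local search with verification and saddle escape. Majorization-minimization methods [5] converge to first-order critical points. More recently, overlapping domain decomposition [6] and inertial dynamics [7] have shown good empirical performance under delay. The analysis in [7] is synchronous and concerns energy dissipation.

### B. Asynchronous Parallel Optimization

The bounded-delay model goes back to [8]. For non-convex asynchronous coordinate descent, Sun et al. [9] prove an $o(1/K)$ best-iterate rate for the squared gradient norm. Bornstein et al. [11] use perturbations to reach approximate second-order points in Euclidean space. For linear systems, Avron et al. [10] obtain stability conditions that depend on $B/n$, as ours does. Closest to our setting, Jiang et al. [12] study factorized SDPs with diagonal constraints. Their synchronous method converges to optimal solutions, while their asynchronous method converges to critical points.

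### C. Global Guarantees and Anchoring

Without delay, the Mixing method [13] has an asymptotic global guarantee from random initialization at sufficient rank. Erdogdu et al. [14] reach accuracy $\epsilon+O(1/r)$ at rank $r$ in $O(1/\epsilon^2)$ epochs by adding eigenvector steps. Our worst-case rank is higher, but we need $\tilde O(1/\epsilon)$ local gradient steps and no eigenvectors.

Several of our tools are borrowed. Vanishing anchors are due to Halpern [15], and they give $O(1/K^2)$ squared gradient norms for convex-concave problems [16]. Tracking a regularized path is the principle of interior-point methods, and [17] tracks factorized solutions of time-varying SDPs. The certificate matrix is the standard one [2]–[4]. We pass from averages to the last iterate by the suffix-averaging device of Shamir and Zhang [18]. The new ingredients are the use of the anchor to keep the certificate definite and the asynchronous tracking analysis.

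## III. Problem Formulation

Consider a connected pose graph with $N\ge2$ poses, edge set $E$, measurements $(\tilde R_{uu'},\tilde t_{uu'})\in\mathrm{SE}(d)$ and weights $w_R,w_t>0$. Put $D=(d+1)N$ and $x=[Y_1\ p_1\ \cdots\ Y_N\ p_N]\in\mathbb R^{r\times D}$.

**Problem 1 (Rank-$r$ Relaxation).** Minimize over $\mathcal M=(\mathrm{St}(d,r)\times\mathbb R^r)^N$ the cost

$$f(x)=\sum_{(u,u')\in E}w_R\|Y_{u'}-Y_u\tilde R_{uu'}\|^2+w_t\|p_{u'}-p_u-Y_u\tilde t_{uu'}\|^2=\tfrac12\langle xQ,x\rangle .$$

Maximum likelihood PGO is the component $\mathrm{SE}(d)^N$ of the case $r=d$. The retraction preserves this component.

**Problem 2 (Semidefinite Relaxation).** Minimize $\frac12\operatorname{tr}(QZ)$ over $Z\succeq0$ whose $N$ diagonal rotation blocks equal $I_d$.

Let $f^\star$ be the value of Problem 2. It bounds Problem 1 from below at every rank. Let $x^\star$ be any factor of an optimal $Z=x^{\star\top}x^\star$. Matrices with different numbers of rows are compared after padding with zero rows.

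We have $Q\succeq0$ and $Q\mathbf e=0$, where $\mathbf e\in\mathbb R^D$ is the indicator of the translation columns. Let $|Q|$ be the entrywise absolute value, and put $q=\||Q|\|_2$. Since $Q$ is a sum of terms $bb^\top$ with at most $d+2$ nonzeros in each $b$, Cauchy–Schwarz gives $\|Q\|_2\le q\le(d+2)\|Q\|_2$.

The poses are partitioned among $n$ robots. A subscript $i$ selects the columns owned by robot $i$.

## IV. Proposed Algorithm

Fix $x^0\in\mathcal M$ with $f_0=f(x^0)>0$, a stepsize $\gamma$, and parameters

$$L\ge q+\sqrt{2qf_0},\qquad a\ge1.$$

The anchor schedule and the anchored cost are

$$\mu(t)=\frac{a}{t+a/L},\qquad F_\mu(x)=f(x)+\frac\mu2\|x-x^0\|^2 .$$

### A. Communication Thread

This thread is the one in [1]. Each robot transmits the poses involved in inter-robot measurements and caches the values it receives. Anchoring requires no additional messages.

### B. Optimization Thread

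The robots have independent Poisson clocks of equal rate. At each tick, robot $i$ performs three operations.

- **Read** its current $x_i$, its cached neighboring poses, and the number $c$ of updates it has made. Denote the poses read by $\hat x$.
- **Compute** $\eta=P_{x_i}\big((\hat xQ)_i+\mu(\gamma c)(x_i-x_i^0)\big)$.
- **Update** $x_i\leftarrow\operatorname{Retr}_{x_i}(-\gamma\eta)$.

Deleting the anchor term gives ASAPP.

### C. Implementation Details

The robots agree on $L,a,\gamma$ beforehand, and they need no shared counter. Our choice of $a$ uses an upper bound on $\|x^0-x^\star\|$, which is available from the data. Translate $x^\star$ so that $p_1^\star=0$ and sum translation residuals along paths. With $t_{\max}=\max\|\tilde t_{uu'}\|$, this gives

$$\|x^0-x^\star\|\le\|x^0\|+\sqrt{dN}+N^{3/2}t_{\max}+N\sqrt{f_0/w_t}.\tag{4}$$

## V. Convergence Analysis

### A. Global View of the Algorithm

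Number all updates by $k=0,1,\dots$. As in [1], the updating robots $i_k$ are independent and uniform. Let $\hat x^k$, $c_k$ and $\eta^k$ be the quantities used in update $k$, which maps $x^k$ to $x^{k+1}$.

Fix a horizon $K\ge1$ and a failure probability $\zeta\in(0,1)$. We make no attempt to optimize constants, and set

$$\ell=\ln\frac{8nK}{\zeta},\quad\theta=\frac1{1000\,\ell},\quad W=\Big\lceil\max\Big\{\frac Bn,\frac{3\ell}{\theta^2}\Big\}\Big\rceil,\quad\gamma=\frac{\theta}{LW}.\tag{5}$$

For the analysis only, group the updates into *rounds* of length $nW$, and write

$$h=\gamma W=\theta/L,\quad z_m=x^{mnW},\quad\mu_m=\mu(mh),\quad g_m=\operatorname{grad}F_{\mu_m}(z_m),\quad\bar\eta_m=\frac{z_m-z_{m+1}}h.$$

Call $(i_k)$ *balanced* if, for each $0\le m\le K$, every robot makes $W\pm\theta W$ updates in round $m$ and $mW\pm\theta W\sqrt m$ updates before it. By Chernoff's bound, each requirement fails with probability at most $2e^{-\theta^2W/3}$. Thus the sequence is balanced with probability at least $1-\zeta$. The analysis of the iterates is deterministic on this event.

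### B. Sufficient Conditions for Convergence

All proofs are in the appendix.

**Assumption 1 (Bounded Delay).** In $\hat x^k$, the poses of robot $i_k$ are current. Every other pose is taken from some $x^{k'}$ with $\max\{0,k-B\}\le k'\le k$.

The index $k'$ may vary from pose to pose and may depend on the entire sequence $(i_k)$.

Let $\Lambda_\mu(x)$ be block diagonal, with blocks $\operatorname{sym}(Y_u^\top\nabla_{Y_u}F_\mu(x))$ on rotations and $0$ on translations. Define

$$S_\mu(x)=Q+\mu I-\Lambda_\mu(x),\qquad\delta=f_0+\sqrt{2qf_0}.$$

Translations are unbounded, so in general no smoothness constant is valid on all of $\mathcal M$. We therefore work on a sublevel set, as in [4].

**Lemma 1 (Exact expansion).** Let $x\in\mathcal M$, $\mu\ge0$, $G=\operatorname{grad}F_\mu(x)$ and $S=S_\mu(x)$. Then $G=xS-\mu x^0$ and $S\mathbf e=\mu\mathbf e$. For every feasible $x'$ of any rank,

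$$F_\mu(x')=F_\mu(x)+\langle G,x'-x\rangle+\tfrac12\langle(x'-x)S,x'-x\rangle.\tag{6}$$

If also $\mu\le L$ and $F_\mu(x)\le f_0$, then

$$\|\nabla_{Y_u}F_\mu(x)\|_2\le3L,\qquad\|S\|_2\le5L,\qquad\Lambda_\mu(x)\preceq\delta I,$$

and $\|\operatorname{grad}F_\mu(x')-G\|\le8L\|x'-x\|$ for all $x'\in\mathcal M$.

The next lemma shows that a round acts as one gradient step with a small error. Let $v_m\in\mathbb R^D$ list the total distance traveled by each column of $x$ during round $m$. Put

$$\phi_m^2=\|g_m\|^2+\frac{\mu_m^2}a\|z_m-x^0\|^2,\qquad\psi_m=\max_{j\le m}2^{j-m}\phi_j.$$

**Lemma 2 (Descent property of a round).** Under Assumption 1, for a balanced sequence and $0\le m\le K$,

$$\|v_m\|\le1.2h\psi_m,\qquad\|\bar\eta_m-g_m\|\le33\theta\psi_m,\tag{7}$$

$$F_{\mu_{m+1}}(z_{m+1})\le F_{\mu_m}(z_{m+1})\le f_0-\frac h4\sum_{j\le m}\phi_j^2.\tag{8}$$

Global optimality requires the following property of the initial point.

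**Definition 1 (Spread).** For $\kappa>0$, the point $x^0$ is *$\kappa$-spread* if $\|x^0\nu\|\ge\kappa$ for every unit vector $\nu\perp\mathbf e$ with $\nu^\top Q\nu\le\delta$.

Given such a $\kappa$, fix $\rho\ge\max\{\kappa,\|x^0-x^\star\|\}$. Call a pair $(x,\mu)$ *centered* if

$$0<\mu\le L,\qquad F_\mu(x)\le f_0,\qquad\|\operatorname{grad}F_\mu(x)\|\le\kappa\mu/4.$$

Call it *certified* if, in addition, $S_\mu(x)\succ0$.

**Lemma 3 (Persistence of the certificate).** Let $x^0$ be $\kappa$-spread and let $(x,\mu)$ be certified.

(i) Every centered pair $(x',\mu')$ with $10L\|x'-x\|\le\kappa\mu'$ is certified.

(ii) We have $\|x-x^0\|\le\frac32\rho$, $\ f(x)-f^\star\le\frac{25}{32}\mu\rho^2$, and $S_\mu(x)\succeq\frac{\kappa\mu}{4\rho}I$.

The certificate therefore survives as long as the gradient stays below $\kappa\mu/4$. Descent in cost does not ensure this, because an asynchronous update can increase the gradient norm. Controlling that norm in every round is the main step in the proof of our theorem.

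**Theorem 1 (Global convergence of Anchored ASAPP).** Use the parameters (5). With probability at least $1-\zeta$, the following hold for all delays satisfying Assumption 1.

(a) For every rank and every initial point,

$$\min_{k\le K}\|\operatorname{grad}f(x^k)\|^2\le\frac{8an(f_0-f^\star)}{\gamma K}.$$

(b) Suppose that $x^0$ is $\kappa$-spread, $L\ge16\|\operatorname{grad}f(x^0)\|/\kappa$, and $a\ge100\rho^2/(\theta\kappa^2)$. Then, for every $1\le k\le K$,

$$f(x^k)-f^\star\le\rho^2\bar\mu_k,\qquad\|\operatorname{grad}f(x^k)\|^2\le4\rho^2\bar\mu_k^2,\qquad\text{where }\ \bar\mu_k=\frac{an}{\gamma k}.$$

For the smallest allowed $a$,

$$\bar\mu_k=O\Big(\frac{L\rho^2}{\kappa^2}\cdot\frac{\ell^2(B+n\ell^3)}{k}\Big).$$

Spread initial points can always be constructed.

**Proposition 1 (Initialization).**

(i) *Every instance.* For $r=D$, the point $x^0=I_D$ is feasible and $1$-spread.

(ii) *Random lift of a guess.* Let $\bar x\in\mathrm{SE}(d)^N$, and let $\bar f>0$ satisfy $\bar f\ge f(\bar x)$. Put

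$$\bar\delta=4\bar f+\sqrt{8q\bar f},\qquad d_{\rm eff}=\operatorname{tr}\big[(I+Q/\bar\delta)^{-1}\big],\qquad\beta=\frac{\min\{1,\sqrt{\bar f/q}\}}{2\sqrt D}.$$

Let $s\ge24(d_{\rm eff}+1+\ln(2/\zeta))$, and let $H\in\mathbb R^{s\times D}$ have independent $\mathcal N(0,1/s)$ entries and rotation blocks $H_u$. Replace each $\bar Y_u$ by $\bar Y_u(I-\beta^2H_u^\top H_u)^{1/2}$ and append the rows $\beta H$. With probability at least $1-\zeta$, the result is feasible at rank $d+s$ and is $(\beta/2)$-spread.

(iii) *No lift.* If $x^0\in\mathrm{SE}(d)^N$ and the $(d+2)$-th smallest eigenvalue of $Q$ is at least $9\delta$, then $x^0$ is $\sqrt{N/2}$-spread.

We can also return to the original PGO problem. Say that the relaxation is *exact with gap $\lambda>0$* if some $T^\star\in\mathrm{SE}(d)^N$, with first pose $(I,0)$, has a certificate $S^\star=S_0(T^\star)$ with three properties: $T^\star S^\star=0$, $S^\star\succeq0$, and deleting the first pose's rows and columns leaves a matrix $\succeq\lambda I$. This is exactness [2] together with strict complementarity.

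**Corollary 1 (Recovery of the maximum likelihood estimate).** In Theorem 1(b), suppose that the relaxation is exact with gap $\lambda$. Let $T^k$ be a nearest point of $\mathrm{SE}(d)^N$ to $(Y_1^k)^\top(x^k-p_1^k\mathbf e^\top)$. Then $T^\star$ is a global minimizer, and for $1\le k\le K$,

$$\|T^k-T^\star\|\le\frac{14\rho\bar\mu_k}\lambda,\qquad f(T^k)-f(T^\star)\le\frac{98L\rho^2\bar\mu_k^2}{\lambda^2}.$$

**Remark 1.** We discuss how the guarantees depend on the problem parameters.

*Relation with the horizon ($K$).* The stepsize depends on $K$ through logarithms, whereas the one in (1) does not. In exchange, part (b) holds at every iterate up to $K$.

*Relation with maximum delay ($B$).* Up to logarithms, delay enters through $n+B$. The corresponding factor in (1) is $n+B\sqrt{n\Delta}$.

*Relation with problem size ($N$).* For $x^0=I_D$, we may take $\kappa=1$, $L=O(q\sqrt N)$, and $\rho$ from (4). All constants are then polynomial in the data. The gradient bound overtakes (1) after polynomially many updates.

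*Relation with rank ($r$).* Computation and message size grow linearly with $r$. The conclusion of part (b) can hold for all $K$ only if the rank-$r$ problem has value $f^\star$, so some restriction on the rank or the instance is necessary. In Proposition 1(ii), the rank is governed by $d_{\rm eff}$, a smoothed count of the eigenvalues of $Q$ below $\bar\delta$.

## VI. Conclusion

We showed that a vanishing local anchor turns an asynchronous local search for PGO into a global method, with last-iterate rates $\tilde O(1/K)$ in cost and $\tilde O(1/K^2)$ in squared gradient norm. The contribution is theoretical, and we report no experiments. We do not claim these rates for unanchored ASAPP, or at a fixed small rank on every instance. It remains open whether an asynchronous method can achieve them on all instances at rank $O(\sqrt N)$.

## References

[1] Y. Tian, A. Koppel, A. S. Bedi, J. P. How, "Asynchronous and parallel distributed pose graph optimization," *IEEE RA-L*, 2020. arXiv:2003.03281.

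[2] D. Rosen, L. Carlone, A. Bandeira, J. Leonard, "SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group," *IJRR*, 2019.

[3] J. Briales, J. Gonzalez-Jimenez, "Cartan-Sync: Fast and global SE(d)-synchronization," *IEEE RA-L*, 2017.

[4] Y. Tian, K. Khosoussi, D. Rosen, J. P. How, "Distributed certifiably correct pose-graph optimization," *IEEE T-RO*, 2021.

[5] T. Fan, T. Murphey, "Majorization minimization methods for distributed pose graph optimization," *IEEE T-RO*, 2024.

[6] A. Sonawalla, Y. Tian, J. P. How, "Overlapping domain decomposition for distributed pose graph optimization," arXiv:2603.03499.

[7] J. Shin, M. Ghaffari, Y. Tian, "Distributed pose graph optimization via continuous Riemannian dynamics," arXiv:2605.11210.

[8] D. Bertsekas, J. Tsitsiklis, *Parallel and Distributed Computation*, 1989.

[9] T. Sun, R. Hannah, W. Yin, "Asynchronous coordinate descent under more realistic assumptions," arXiv:1705.08494.

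[10] H. Avron, A. Druinsky, A. Gupta, "Revisiting asynchronous linear solvers," *J. ACM*, 2015.

[11] M. Bornstein, J.-P. Liu, J. Li, F. Huang, "Escaping from saddle points using asynchronous coordinate gradient descent," arXiv:2211.09908.

[12] X. Jiang, X. Zeng, J. Sun, J. Chen, "Distributed synchronous and asynchronous algorithms for semi-definite programming with diagonal constraints," arXiv:2104.00360.

[13] P.-W. Wang, W.-C. Chang, J. Z. Kolter, "The Mixing method," arXiv:1706.00476.

[14] M. Erdogdu, A. Ozdaglar, P. Parrilo, N. D. Vanli, "Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs," arXiv:1807.04428.

[15] B. Halpern, "Fixed points of nonexpanding maps," *Bull. AMS*, 1967.

[16] T. Yoon, E. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[17] A. Bellon, M. Dressler, V. Kungurtsev, J. Mareček, A. Uschmajew, "Time-varying semidefinite programming: Path following a Burer–Monteiro factorization," arXiv:2210.08387.

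[18] O. Shamir, T. Zhang, "Stochastic gradient descent for non-smooth optimization," *ICML*, 2013.

[19] P.-A. Absil, R. Mahony, R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*, 2008.

[20] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

## Appendix

Throughout, we use $\theta\le10^{-3}$ and $\ell\ge2+\ln K$.

### A. Proof of Lemma 1

Write $\Lambda=\Lambda_\mu(x)$. We have $\nabla F_\mu(x)=xQ+\mu(x-x^0)=G+x\Lambda$, which gives the formula for $G$. Also, $Q\mathbf e=\Lambda\mathbf e=0$.

Feasibility gives $\langle x'\Lambda,x'\rangle=\operatorname{tr}\Lambda=\langle x\Lambda,x\rangle$, and hence

$$\langle x\Lambda,x'-x\rangle=-\tfrac12\langle(x'-x)\Lambda,x'-x\rangle.$$

Substituting this into the Euclidean Taylor expansion of the quadratic $F_\mu$ proves (6).

Now let $\mu\le L$ and $F_\mu(x)\le f_0$. Then $\|xQ\|\le\sqrt{2qf_0}\le L$ and $\|Y_u-Y_u^0\|_2\le2$. Thus $\|\nabla_{Y_u}F_\mu(x)\|_2\le3L$ and $\|S\|_2\le q+\mu+3L\le5L$. The block of $\Lambda$ for pose $u$ is

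$$\operatorname{sym}\big(Y_u^\top(xQ)_{Y_u}\big)+\tfrac\mu2(Y_u-Y_u^0)^\top(Y_u-Y_u^0)\preceq(\sqrt{2qf_0}+f_0)I.$$

Finally, by (2),

$$\|\operatorname{grad}F_\mu(x')-G\|\le\|\nabla F_\mu(x')-\nabla F_\mu(x)\|+\|(P_{x'}-P_x)\nabla F_\mu(x)\|\le(2L+6L)\|x'-x\|.\qquad\square$$

### B. Proof of Lemma 2

We use induction on $m$. The preceding round, or the initial condition, gives $F_{\mu_m}(z_m)\le f_0$, so Lemma 1 applies at $z_m$. Put $v_{-1}=0$ and $V_m=\|v_m\|/h$. Let $k$ be an update in round $m$, and let $i=i_k$.

*Step 1: the local weight.* Put $t=mh$. Balance gives $|\gamma c_k-t|\le\theta\sqrt{ht}+2h$. Since $a/L=ah/\theta$,

$$\frac{|\gamma c_k-t|}{t+a/L}\le\frac\theta2\sqrt{\frac\theta a}+\frac{2\theta}a\le\frac{2.1\theta}{\sqrt a}.$$

Therefore $|\mu(\gamma c_k)-\mu_m|\le3\theta\mu_m/\sqrt a$. Also, $\mu(\gamma c_k)\le L$.

*Step 2: one direction.* Since $B\le nW$, each column of $\hat x^k-z_m$ has norm at most the corresponding entry of $v_m+v_{m-1}$. Hence

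$$\|((\hat x^k-z_m)Q)_i\|\le\|b_i\|,\qquad b=|Q|(v_m+v_{m-1}).$$

Let $\xi^k=P_{x_i^k}(\nabla_iF_{\mu_m}(z_m))$. Step 1 and (2) give

$$\|\eta^k-\xi^k\|\le\|b_i\|+L\|v_{m,i}\|+\frac{3\theta\mu_m}{\sqrt a}\|z_{m,i}-x_i^0\|,\qquad\|\xi^k-g_{m,i}\|\le6L\|v_{m,i}\|.$$

Let $\epsilon_i$ be the sum of these two right sides. It does not depend on $k$, and the vector $\epsilon=(\epsilon_i)$ satisfies

$$\|\epsilon\|\le\theta(8V_m+V_{m-1}+3\phi_m).$$

*Step 3: one round.* Each robot updates at most $(1+\theta)W$ times. By (3) and Minkowski's inequality,

$$\|v_{m,i}\|\le(1+\theta)h(\|g_{m,i}\|+\epsilon_i).$$

Thus $V_m\le(1+\theta)(\phi_m+\|\epsilon\|)$. By induction, $V_{m-1}\le2.4\psi_m$. Solving for $V_m$ gives $V_m\le1.2\psi_m$, and then $\|\epsilon\|\le15\theta\psi_m$.

Next we bound the retraction error. By (2), the rotation blocks of $\xi^k$ have spectral norm at most $6L$. The distance to robot $i$'s manifold $\mathcal M_i$ is $1$-Lipschitz, and $3L\gamma\le\theta$. Therefore (3) gives

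$$\|x_i^{k+1}-x_i^k+\gamma\eta^k\|=\operatorname{dist}(x_i^k-\gamma\eta^k,\mathcal M_i)\le\gamma\theta\|\xi^k\|+\gamma\epsilon_i.$$

It follows that

$$\|x_i^{k+1}-x_i^k+\gamma g_{m,i}\|\le\gamma\big(\theta\|g_{m,i}\|+(2+\theta)\epsilon_i\big).$$

Sum this over the $W\pm\theta W$ updates of robot $i$, and take the Euclidean norm over robots. We obtain

$$\|\bar\eta_m-g_m\|\le\theta\phi_m+(1+\theta)\big(\theta\phi_m+(2+\theta)\|\epsilon\|\big)\le33\theta\psi_m.$$

This proves (7).

*Step 4: descent.* For $0\le\mu\le\mu_m$ and $G=\operatorname{grad}F_\mu(z_m)$, Lemma 1 gives

$$F_\mu(z_m)-F_\mu(z_{m+1})\ge\frac h2\Big(\|G\|^2+(1-5\theta)\|\bar\eta_m\|^2-\|\bar\eta_m-G\|^2\Big).\tag{9}$$

Put $\Phi_0=f_0$ and $\Phi_{m+1}=F_{\mu_m}(z_{m+1})$. Since $z_0=x^0$, and $\mu_{m-1}-\mu_m\ge h\mu_m^2/a$ for $m\ge1$,

$$F_{\mu_m}(z_m)\le\Phi_m-\frac{h\mu_m^2}{2a}\|z_m-x^0\|^2.$$

Combining this with (9) at $\mu=\mu_m$ yields

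$$\Phi_{m+1}\le\Phi_m-\frac h2\phi_m^2+\frac h2(33\theta\psi_m)^2.$$

Summing and using $\sum_{j\le m}\psi_j^2\le\frac43\sum_{j\le m}\phi_j^2$ proves (8). $\square$

### C. Proof of Lemma 3

Let $G,S$ be the gradient and certificate at $(x,\mu)$.

(i) Let $G',S'$ be those at $(x',\mu')$, and suppose that $S'$ is not positive definite. Then for some $t\in(0,1]$, the matrix $S_t=(1-t)S+tS'$ has a unit null vector $\nu$.

Put $\mu_t=(1-t)\mu+t\mu'>0$. Since $S_t\mathbf e=\mu_t\mathbf e$, we have $\nu\perp\mathbf e$. Both multiplier matrices are $\preceq\delta I$, so $\nu^\top Q\nu\le\delta$. Therefore $\|x^0\nu\|\ge\kappa$.

On the other hand, Lemma 1 gives

$$xS_t=\mu_tx^0+(1-t)G+t\big(G'+(x-x')S'\big).$$

Because $\|(x-x')S'\|\le5L\|x-x'\|\le\kappa\mu'/2$, the terms after $\mu_tx^0$ have total norm at most $\frac34\kappa\mu_t$. Multiplying by $\nu$ gives $\kappa\mu_t\le\frac34\kappa\mu_t$, a contradiction.

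(ii) Put $y=\|x-x^0\|$. Apply (6) with $x'=x^\star$ and use $S\succeq0$:

$$0\le f(x)-f^\star\le\frac\mu2(\rho^2-y^2)+\frac{\kappa\mu}4(y+\rho)\le\frac\mu2(y+\rho)\Big(\frac32\rho-y\Big).$$

This gives $y\le\frac32\rho$. Maximizing over $y$ gives the cost bound.

Eigenvalues of $S$ that are at least $\mu$ already satisfy the last claim. Let $s\in(0,\mu)$ be an eigenvalue with unit eigenvector $\nu$. Again $\nu\perp\mathbf e$ and $\nu^\top Q\nu\le\delta$. From $xS=\mu x^0+G$ we get

$$(\mu-s)x^0\nu=s(x-x^0)\nu-G\nu.$$

Thus $(\mu-s)\kappa\le\frac32\rho s+\kappa\mu/4$. Since $\kappa\le\rho$, this implies $s\ge\kappa\mu/(4\rho)$. $\square$

### D. Proof of Theorem 1

Assume that the sequence is balanced, and put $M=\lfloor K/(nW)\rfloor$.

**Part (a).** By Cauchy–Schwarz, $\|\operatorname{grad}f(z_m)\|^2\le(1+a)\phi_m^2$. By (8), $\sum_{m\le M}\phi_m^2\le4(f_0-f^\star)/h$. The claim follows from $h(M+1)\ge\gamma K/n$ and $a\ge1$.

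**Part (b).** We prove by induction that, for all $m\le M$,

$$(z_m,\mu_m)\text{ is certified and }\|g_m\|\le\kappa\mu_m/8.\tag{10}$$

For $m=0$, we have $\mu_0=L$, $\|g_0\|\le\kappa L/16$, and $S_L(x^0)\succeq(L-\sqrt{2qf_0})I\succ0$.

Suppose that (10) holds up to $m$. For $j\le m$, Lemma 3(ii) and the choice of $a$ give $\phi_j\le\kappa\mu_j/7$. Consecutive weights have ratio at most $1+\theta$, so

$$\psi_j\le\kappa\mu_j/7\qquad(j\le m).\tag{11}$$

*Step 1: freeze the weight on a window.* Put

$$\mu=\mu_m,\quad\varepsilon=\kappa\mu,\quad\sigma=\frac{\kappa\mu}{4\rho},\quad J=\Big\lceil\frac{16}{\sigma h}\Big\rceil,\quad j_0=\max\{0,m+1-J\}.$$

For $j_0\le j\le m$,

$$1-\frac\mu{\mu_j}=\frac{\mu(m-j)h}a\le\frac{64\rho}{\kappa a}\le\frac{0.64\,\theta\kappa}\rho.$$

Hence $\mu_j-\mu\le\frac23\theta\varepsilon/\rho$, and in particular $\mu_j\le(1+\theta)\mu$. The gradient $G_j=\operatorname{grad}F_\mu(z_j)$ therefore satisfies

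$$\|G_j-g_j\|\le\theta\varepsilon,\qquad\|G_j\|\le\varepsilon/7.$$

Also $F_\mu(z_j)\le F_{\mu_j}(z_j)\le f_0$, so $(z_j,\mu)$ is centered. Lemma 3(i), applied with the same point and two weights, shows that it is certified. Lemma 3(ii) then gives $S_\mu(z_j)\succeq\sigma I$.

By (7) and (11), $\|\bar\eta_j\|\le\varepsilon/5$ and $\|\bar\eta_j-G_j\|\le6\theta\varepsilon$. Thus (9) yields

$$F_\mu(z_j)-F_\mu(z_{j+1})\ge\frac h2\big(\|G_j\|^2+\|\bar\eta_j\|^2-\theta\varepsilon^2\big).\tag{12}$$

*Step 2: compare suffix averages.* For $j_0\le j\le m$, define

$$A_j=\frac1{m+1-j}\sum_{l=j}^m\|G_l\|^2.$$

Since $S_\mu(z_j)\succeq0$, identity (6) gives

$$F_\mu(z_j)-F_\mu(z_{m+1})\le h\|G_j\|\sum_{l=j}^m\|\bar\eta_l\|\le\frac h2\sum_{l=j}^m\big(\|G_j\|^2+\|\bar\eta_l\|^2\big).$$

Compare this with the sum of (12) over $l=j,\dots,m$. The terms $\|\bar\eta_l\|^2$ cancel, leaving

$$A_j\le\|G_j\|^2+\theta\varepsilon^2.\tag{13}$$

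For $j<m$, it follows that

$$(m-j)A_{j+1}=(m+1-j)A_j-\|G_j\|^2\le(m-j)A_j+\theta\varepsilon^2.$$

Summing the resulting harmonic series gives

$$\|g_m\|^2=A_m\le A_{j_0}+(1+\ln K)\theta\varepsilon^2.\tag{14}$$

*Step 3: bound the longest average.* Suppose first that $m+1\ge J$. From $S_\mu(z_{j_0})\succeq\sigma I$ and (6),

$$F_\mu(z_{j_0})-F_\mu(z_{m+1})\le\frac{\|G_{j_0}\|^2}{2\sigma}.$$

Summing (12) over the $J$ rounds of the window gives

$$A_{j_0}\le\frac{\|G_{j_0}\|^2}{\sigma hJ}+\theta\varepsilon^2\le\frac{\varepsilon^2}{784}+\theta\varepsilon^2.$$

If instead $m+1<J$, then $j_0=0$ and $\|G_0\|\le\kappa\mu_0/16+\theta\varepsilon\le\varepsilon/15$. In this case (13) gives $A_0\le\varepsilon^2/225+\theta\varepsilon^2$.

In both cases, (14) implies

$$\|g_m\|^2\le\Big(\frac1{225}+\theta\ell\Big)\varepsilon^2\le\frac{\varepsilon^2}{144}.$$

*Step 4: advance one round.* We have $L\|z_{m+1}-z_m\|\le\theta\varepsilon/5$ and $\mu_m-\mu_{m+1}\le\theta\mu/a$. By Lemma 1,

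$$\|g_{m+1}\|\le\|g_m\|+\tfrac32\rho(\mu_m-\mu_{m+1})+8L\|z_{m+1}-z_m\|\le\frac\varepsilon{12}+3\theta\varepsilon\le\frac{\kappa\mu_{m+1}}8.$$

Together with (8), this shows that $(z_{m+1},\mu_{m+1})$ is centered. Lemma 3(i) shows that it is certified, which completes the induction.

*Step 5: intermediate iterates.* Let $1\le k\le K$ belong to round $m$. By (7) and (11), $\|x^k-z_m\|\le h\rho\mu_m/5$. By (10) and Lemma 3(ii), $\|\operatorname{grad}f(z_m)\|\le\frac{13}8\rho\mu_m$. Lemma 1 with weight $0$ now gives

$$\|\operatorname{grad}f(x^k)\|\le2\rho\mu_m,\qquad f(x^k)\le f(z_m)+h\rho^2\mu_m^2.\tag{15}$$

Since $h\mu_m\le\theta$, Lemma 3(ii) yields $f(x^k)-f^\star\le\rho^2\mu_m$. Finally, $a/L\ge h$ and $k\le(m+1)nW$, so

$$\mu_m\le\frac a{(m+1)h}\le\bar\mu_k.\qquad\square$$

### E. Proof of Proposition 1

Part (i) is immediate.

(ii) We use Gordon's inequality [20] with Gaussian concentration. For a compact subset $\mathcal T$ of the unit sphere and $t>0$, it states that, with probability at least $1-e^{-t^2/2}$,

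$$\sqrt s\,\min_{\nu\in\mathcal T}\|H\nu\|\ge\sqrt{s-1}-\mathbb E\sup_{\nu\in\mathcal T}\langle\omega,\nu\rangle-t,\qquad\omega\sim\mathcal N(0,I_D).$$

Take $\mathcal T=\{\nu:\|\nu\|=1,\ \nu^\top Q\nu\le\bar\delta\}$ and $t=\sqrt{2\ln(2/\zeta)}$. On $\mathcal T$ we have $\nu^\top(I+Q/\bar\delta)\nu\le2$, so the expectation is at most $\sqrt{2d_{\rm eff}}$. The choice of $s$ gives $1+\sqrt{2d_{\rm eff}}+t\le\sqrt s/2$. Hence $\|H\nu\|\ge\frac12$ on $\mathcal T$, except with probability $\zeta/2$.

Gaussian concentration also gives $\|H\|\le\sqrt D+t/\sqrt s\le2\sqrt D$, except with probability $\zeta/2$. Then $\beta\|H\|\le1$, so the lifted point $x^0$ is well defined and feasible. Moreover,

$$\|x^0-\bar x\|^2\le2\beta^2\|H\|^2\le2\bar f/q.$$

Since $\sqrt f$ is a seminorm, $\sqrt{f_0}\le\sqrt{\bar f}+\sqrt{q/2}\,\|x^0-\bar x\|\le2\sqrt{\bar f}$. Thus $\delta\le\bar\delta$, and $\|x^0\nu\|\ge\beta\|H\nu\|\ge\beta/2$ for all $\nu$ in Definition 1.

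(iii) Translate so that $x^0\mathbf e=0$. This changes neither $f_0$ nor $x^0\nu$ for $\nu\perp\mathbf e$. Since $x^0x^{0\top}\succeq NI_d$, the row space $\mathcal W$ of $x^0$ has dimension $d$, and the trace of $Q$ on $\mathcal W$ is at most $2f_0/N\le\delta$.

Take $\nu$ as in Definition 1, and write $\nu=\nu_1+\nu_2$ with $\nu_1\in\mathcal W$ and $\nu_2\perp\mathcal W,\mathbf e$. If $\nu_2\ne0$, the span of $\mathbf e,\mathcal W,\nu_2$ has dimension $d+2$. By Courant–Fischer, the trace of $Q$ on this span is at least $9\delta$. Hence $\nu_2^\top Q\nu_2\ge8\delta\|\nu_2\|^2$.

On the other hand, $\|Q^{1/2}\nu_2\|\le\|Q^{1/2}\nu\|+\|Q^{1/2}\nu_1\|\le2\sqrt\delta$. Therefore $\|\nu_2\|^2\le\frac12$, and $\|x^0\nu\|\ge\sqrt N\|\nu_1\|\ge\sqrt{N/2}$. $\square$

### F. Proof of Corollary 1

Identity (6) at $T^\star$ with weight $0$ gives $f(x)=f(T^\star)+\frac12\langle xS^\star,x\rangle$ at every rank. Thus $f(T^\star)=f^\star$.

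For $x\in\mathcal M$, put $x'=Y_1T^\star+p_1\mathbf e^\top$ and $\Xi=x-x'$. The point $x'$ is feasible, $x'S^\star=0$, and $\Xi$ vanishes on the first pose. Therefore $f(x')=f^\star$ and

$$f(x)-f^\star\ge\tfrac\lambda2\|\Xi\|^2.\tag{16}$$

Take $x=z_m$, and write $\mu=\mu_m$ and $\Gamma=f(z_m)-f^\star$. If $\mu>\lambda/2$, Lemma 3(ii) gives $\Gamma\le2\mu^2\rho^2/\lambda$. Otherwise, use $F_\mu(x)-F_\mu(x')\le\|g_m\|\|\Xi\|$ together with (10), Lemma 3(ii) and (16):

$$\Gamma\le\tfrac{13}8\mu\rho\|\Xi\|+\tfrac\mu2\|\Xi\|^2\le\tfrac{13}8\mu\rho\sqrt{2\Gamma/\lambda}+\tfrac12\Gamma.$$

In both cases, $\Gamma\le22\mu^2\rho^2/\lambda$.

The translation diagonal entries of $S^\star$ equal those of $Q$, so $\lambda\le q\le L$ and $h\le1/\lambda$. For $k$ in round $m$, (15) gives $f(x^k)-f^\star\le23\bar\mu_k^2\rho^2/\lambda$. Applying (16) at $x^k$ yields $\|\Xi\|\le7\rho\bar\mu_k/\lambda$.

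The matrix being rounded equals $T^\star+(Y_1^k)^\top\Xi$, and taking a nearest point at most doubles its distance to $T^\star$. This proves the first bound. The second follows from (6) and $\|S^\star\|_2\le q+\sqrt{2qf^\star}\le L$. $\square$
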